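# The Memory Cost of Deterministic Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how much memory a deterministic forecaster needs in order to be weakly calibrated on every sequence, for any fixed number $m\ge4$ of outcomes. A stationary forecaster needs $\Omega(\epsilon^{-(m-2)})$ bits to hold its error on 1-Lipschitz tests to $\epsilon$. If computation within a round is unrestricted, $O(\epsilon^{-(m-2)}\log(1/\epsilon))$ bits suffice. The lower bound also holds for forecasters with a free clock, unless the horizon is exponential in $\epsilon^{-(m-2)}$. In particular, no deterministic calibrated forecaster, of the kind used to lead players to Nash equilibrium, has memory polynomial in $m$ and $1/\epsilon$.

## 1 Introduction

How much of the past must a sensible learning process remember? Hart and Mas-Colell [2003] showed that uncoupled dynamics whose only state is the current strategy profile cannot always reach a Nash equilibrium. Kakade and Foster [2004] got around this obstacle with a deterministic, *weakly calibrated* public forecast. Players who respond to it spend most of their time near Nash equilibria, and the forecast stays calibrated however anyone behaves.

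The price is a large table. With $m$ outcomes and accuracy $\epsilon$, their forecaster records its past error at each of about $\epsilon^{-(m-1)}$ grid points. In a game, $m$ is the number of joint actions.

There has been reason to hope that the table is an artifact. A weather forecaster who predicts only rain or no rain can get by with a moving average. Mannor et al. [2007] proved this and took up the tension between memory and universality. With more outcomes, their rule needs assumptions on the sequence. Foster and Hart [2018] showed that finite memory always suffices at a fixed accuracy. If the forecast is randomized and hidden from nature, a polynomial number of running averages is enough (Peng [2025], Fishelson et al. [2025]).

The known negative results concern other resources. Hazan and Kakade [2012] rule out fast weak calibration under a complexity assumption, and Qiao and Zheng [2024] bound the number of rounds from below. Neither excludes a forecaster that is slow but small. We know of no published lower bound on memory that grows faster than $\log(1/\epsilon)$.

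We prove two results, which together settle the exponent for every $m\ge4$.

**A Large Memory Is Necessary.** Every stationary deterministic forecaster needs $\Omega(\epsilon^{-(m-2)})$ bits, however long it is given to converge. The bound is unconditional, and the bits may hold any function of the history.

The difficulty of finding a fixed point does not explain this, since exhaustive search finds one in very little space. Our proof uses the fact that a calibrated forecaster passes two tests separately, so that its record against their sum splits into two parts. We show that a split record with few states cannot follow a fixed point.

**Most of the Table Is Unnecessary.** We give a forecaster with $O(\epsilon^{-(m-2)}\log(1/\epsilon))$ bits, saving a factor of nearly $1/\epsilon$. It stores errors only on the walls of a nested sequence of boxes around its forecast. Outer walls change slowly, so the forecaster can afford to forget what lies inside a wall whenever the wall changes.

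The constants in both bounds depend on $m$. The algorithm also works for three outcomes, but our lower bound covers neither that case nor forecasters with private randomness.

## 2 Calibration with Bounded Memory

There are $m$ outcomes, identified with the vertices of the probability simplex $\Delta\subset\mathbb R^m$. Put $d=m-1$. We write $|\cdot|$ for the $l_1$ norm and $\|\cdot\|$ for the $l_2$ norm.

A *forecaster with $M$ bits* has at most $2^M$ states and a fixed initial state $s_0$. In round $t$ it announces $f_t=F_t(s_{t-1})\in\Delta$, observes the outcome $X_t$, and moves to $s_t=U_t(s_{t-1},X_t)$. The functions $F_t$ and $U_t$ are arbitrary. The forecaster is *stationary* if they do not depend on $t$.

### 2.1 The Results

A *test* is a function $w:\Delta\to[0,1]$ that is 1-Lipschitz in the $l_1$ norm. As in Kakade and Foster [2004], its calibration error is
$$\mu_T(w)=\frac1T\sum_{t=1}^T w(f_t)(X_t-f_t).$$
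The forecaster is *$\epsilon$-calibrated at time $T$* if $|\mu_T(w)|\le\epsilon$ for every test and every outcome sequence.

**Theorem 1.** *(Necessary Memory) For each $m\ge4$ there are $c,\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.*

*(a) If a forecaster with $M$ bits is $\epsilon$-calibrated at time $T$, then $M+2\log_2T\ge c\,\epsilon^{-(m-2)}$.*

*(b) If a stationary forecaster with $M$ bits has $\limsup_T|\mu_T(w)|\le\epsilon$ for every test and every sequence, then $M\ge c\,\epsilon^{-(m-2)}$.*

**Theorem 2.** *(Sufficient Memory) For each $m\ge3$ there is $C$ such that, for every $\epsilon\le1/2$, some stationary forecaster with $C\epsilon^{-(m-2)}\log(1/\epsilon)$ bits is $\epsilon$-calibrated at every time $T\ge\exp(C\log^2(1/\epsilon))$.*

Theorem 1 is proved in section 3 and Theorem 2 in section 4.

We will use calibration in the following form. A *field of size $L$* is a map $g:\Delta\to\mathbb R^m$ whose coordinates are $L$-Lipschitz and bounded by $L$ in absolute value. Each coordinate equals $L(2w-1)$ for some test $w$, and the constant 1 is a test. So $\epsilon$-calibration at time $T$ gives
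$$\sum_{t=1}^T g(f_t)\cdot(X_t-f_t)\le 3mL\epsilon T. \tag{1}$$

### 2.2 Public Learning

In the process of Kakade and Foster, each player randomly rounds the public forecast $f$ to a grid of mesh $\rho$ and best responds. The resulting distribution of play, $\pi(f)$, is Lipschitz in $f$. By the argument of their Lemma 2, it is a $2(\rho+|\pi(f)-f|)$-Nash equilibrium.

Run this process with the forecaster of Theorem 2. Applying (1) to $g(f)=\pi(f)-f$, together with the martingale strong law, gives
$$\limsup_T\frac1T\sum_{t=1}^T\|\pi(f_t)-f_t\|^2=O(\epsilon)$$
almost surely, with a constant depending on $m$ and the rounding grid. So the smaller forecaster still leads to approximate Nash play.

Theorem 1 applies as soon as two players have two actions each. With $n\ge2$ players and $k\ge2$ actions each, a stationary deterministic forecast of the joint action that is calibrated against all behavior takes $\epsilon^{-(k^n-2)+o(1)}$ bits as $\epsilon\to0$.

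## 3 The Lower Bound

We start from a flow puzzle that has no solution but looks solvable to anyone who examines few edges. We draw $q$ copies of each edge in the simplex. One field, $B$, assigns values to all the copies. A second field, $A$, selects one copy of each edge and drowns out the rest. If the forecaster has few states, nature can keep gaining against $A+B$ while holding only a few edges fixed. This will contradict (1).

Selecting among copies is the index gadget of Raz and McKenzie [1999]. Garg et al. [2020] used it to turn lower bounds on resolution width into lower bounds on size, and we follow their general plan, including the deletion of small sets. Their $q$ grows polynomially with the puzzle, which would spoil our exponent. Because calibration error is linear in the test, we can use a duality argument that works with constant $q$.

### 3.1 A Flow Puzzle

Let $G$ be a 100-regular graph with edge set $E$, where $|E|=N$, and with second eigenvalue at most 25. Such graphs exist on every sufficiently large number of vertices (Friedman [2008]). Put $r=\lfloor N/600\rfloor$. A set $U$ of at most $2r$ vertices contains at most a sixth of all vertices. By the standard eigenvalue bound, at least $75\cdot\frac56|U|\ge51|U|$ edges leave it.

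Direct the edges so that every vertex has 50 incoming and 50 outgoing edges. Fix a root vertex and a sign $\sigma=\pm1$, to be chosen in Lemma 2. A *flow* gives each edge the value 0 or 1. It *satisfies* a vertex if outflow minus inflow there is 0, or is $\sigma$ in the case of the root.

A vertex set *blocks* a partial flow if no extension satisfies all its vertices. A partial flow is *good* if no set of at most $r$ vertices blocks it. Restrictions of good partial flows are good. The next lemma is the width argument of Ben-Sasson and Wigderson [2001], in the form given by Atserias and Dalmau [2008].

**Lemma 1.** *(Extension) The empty partial flow is good. A good partial flow on at most $r$ edges has a good extension to any one further edge.*

*Proof.* Let $U$ be a minimal set blocking a partial flow $\omega$, with $|U|\le2r$. Suppose that some $v\in U$ has 51 unassigned edges leading out of $U$. We could satisfy $U\setminus\{v\}$ by minimality, and then adjust those 51 edges to satisfy $v$. Hence each vertex of $U$ has at most 50 such edges. By expansion, $\omega$ assigns at least $|U|$ edges.

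This proves the first claim. It also shows that a good $\omega$ on at most $r$ edges has no blocking set of size at most $2r$. If both extensions to a new edge were blocked by sets of size at most $r$, their union would block $\omega$. □

We encode flow values by *codewords* $\xi\in\{\pm\frac12\}^2$. The value $\mathrm{flow}(\xi)$ is 1 if the two entries agree and 0 otherwise. Thus each value has two codewords, which are negatives of each other.

### 3.2 Drawing the Puzzle in the Simplex

An *array* $u$ has an entry $u_{e,a}\in[-1,1]^2$ for each edge $e$ and copy $a\in[q]$. A *selection* is an element $x\in[q]^E$. Write $u_x=(u_{e,x_e})_{e\in E}$.

**Lemma 2.** *(Drawing) Fix $m\ge4$ and $q$. There are a constant $C$ and a sign $\sigma$ with the following property. If $k$ is large and $N\le k^{d-1}/C$, there are fields $A_x$ and $B_u$ of size $Ck$, with $B_u$ linear in $u$, such that every selection $x$ and forecast $f$ have an associated vertex $v$ for which the following holds.*

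*If $z$ assigns codewords to the edges at $v$, and their flows satisfy $v$, then there is an outcome $X$ such that*
$$(A_x(f)+B_u(f))\cdot(X-f)\ge4 \tag{2}$$
*for every array $u$ with $u_x=z$ on those edges.*

*Proof.* We work in $\mathbb R^d$ and rescale at the end. Constants may depend on $d$ and $q$, but not on $k$.

*The network.* Form a graph with three kinds of nodes:

- a *junction* for each copy $(e,a)$;
- a *checker* for each vertex $v$ of $G$ and each choice of copies of the edges at $v$;
- one *source*.

Link each checker to its 100 junctions, and link the source to every checker of the root. This graph has $O(N)$ nodes and bounded degree. A selection picks one junction per edge and one checker per vertex. We call these nodes, the source, and the links among them *selected*.

We draw the graph in $Q=[0,k]^d$, in the manner of Kolmogorov and Barzdin [1967]. Cut $Q$ into unit cells. Put the nodes in distinct cells of the top layer, with the source in $[0,1]^{d-1}\times[k-1,k]$.

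The links split into boundedly many matchings, each of which is a permutation of the top layer. Every permutation of $[k]^{d-1}$ is a product of $2d-3$ permutations that each change a single coordinate (Beneš [1965]). To route one of these, start at the cell whose changing coordinate is $j$, descend to layer $j$, travel along that coordinate, and climb back. Each cell is used at most three times. So all links can be routed with boundedly many visits per cell.

Give each passage through a cell face its own small disc, taken from a fixed finite list. Inside each cell, draw a polyhedral ball for its node, if it has one, and disjoint polyhedral tubes for the routes. Disjointness is possible because $d\ge3$. One more tube, always selected, joins the source to a disc in the top face of $Q$.

Call these balls and tubes *pieces*. Adjacent pieces meet in a disc. A cell has boundedly many possible connection patterns, and we use one fixed drawing for each pattern.

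*The field $B$.* Color the edges of $G$ with 199 colors so that adjacent edges differ. Choose a linear map $V_c:\mathbb R^2\to\mathbb R^d$ for each color, and write $V_e$ for the map of the color of $e$.

Let $\phi_{e,a}=1$ on the junction $(e,a)$, on its links, and on its adjacent checkers. On the first tube of each other link leaving such a checker, let $\phi_{e,a}$ fall from 1 to 0. All the functions that fall along a given tube do so identically. Set $\phi_{e,a}=0$ on the rest of the network and outside the interior of $Q$. Extend it to an $O(1)$-Lipschitz function with values in $[0,1]$, vanishing beyond distance 1 from the pieces where it was nonzero. Define
$$B_u=\sum_{e,a}\phi_{e,a}V_eu_{e,a}.$$
Boundedly many terms are nonzero near any point. So $B_u$ is bounded and $O(1)$-Lipschitz.

For a color $c$ and codeword $\xi$, define the *star* $S(c,\xi)$ to consist of all points
$$-V_c\xi-\tau\eta,\qquad 0\le\tau\le1.$$
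Here $\eta$ ranges over the sums of terms $V_{c'}\xi_{c'}$, with codewords $\xi_{c'}$ and distinct colors $c'\ne c$. For generic maps, the four stars of each color are disjoint. Indeed, an intersection would put $V_c(\xi-\xi')$ in the span of two vectors determined by the other colors, and $d\ge3$. Let $S_0$ be the star of all points $-\tau\eta$, with every color allowed.

On a selected piece, $B_u$ depends only on the entries of $u_x$ at one vertex of $G$. Suppose those entries are codewords $\xi_e$. Then $-B_u$ lies in $S(c,\xi_e)$ on the selected junction and links of an edge $e$ of color $c$. It lies in $S_0$ on the source and its selected tubes. On a selected checker it is the constant $-\sum_eV_e\xi_e$.

*The field $A$ inside $Q$.* We use a standard fact. The complement of finitely many disjoint polygonal trees in $\mathbb R^d$ is homotopy equivalent to a wedge of $(d-1)$-spheres, one for each tree. Since $d\ge3$, the Hurewicz theorem shows that maps from a $(d-1)$-sphere into this complement are classified by their winding numbers around the trees. Every list of integers occurs, and a map extends over the ball exactly when all its winding numbers vanish. Single points count as trees, and a map on a disc that is constant on the boundary counts as a map on a sphere.

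Let $b=(0,\dots,0,\Lambda)$, where $\Lambda\ge2$ is a large constant. Set $A_x=b$ outside the selected pieces. Also set $A_x=b$ on their boundaries, except on the end discs of selected tubes.

For each color $c$, fix a Lipschitz map on a disc that equals $b$ on the boundary, avoids the four stars, and winds $\mathrm{flow}(\xi)$ times around $S(c,\xi)$. Use it on every disc along the selected links of an edge of color $c$, oriented in the direction of that edge. On the discs leading from the top of $Q$ through the source to the root, use a map that avoids $S_0$ and winds $\sigma$ times around it.

A selected tube, junction or source has one incoming and one outgoing disc. Their winding numbers cancel, so $A_x$ extends over the piece while avoiding the relevant stars.

At the selected checker of $v$, consider the finitely many points $-\sum_eV_e\xi_e$ whose flows satisfy $v$. The winding number around such a point is outflow minus inflow, less $\sigma$ at the root. This is zero, so $A_x$ extends over the checker while avoiding all these points.

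Up to translation, we have solved boundedly many extension problems. Fix one Lipschitz solution for each. Then $A_x$ is bounded and $O(1)$-Lipschitz on $Q$. Moreover, there is a constant $c_0>0$ such that $\|A_x+B_u\|\ge c_0$ on a selected piece whenever $u_x$ has satisfying codewords at the associated vertex.

*The field $A$ outside $Q$.* Let $P(f)$ be the point of $Q$ nearest to $f$. Let $h(f)$ be $f_d-k$ clipped to $[0,1]$, and let $[\cdot]$ denote clipping to $[-1,1]$. Consider
$$P(f)-f+b+h(f)\big([\tfrac12-f_1],\dots,[\tfrac12-f_{d-1}],0\big). \tag{3}$$
This is $O(1)$-Lipschitz and equals $b$ on $\partial Q$. Put $Q'=[0,1]^{d-1}\times[k,k+\Lambda+1]$. Outside $Q\cup Q'$, some coordinate of (3) has absolute value at least $1/2$, and we let $A_x$ equal (3) there.

Inside $Q'$, (3) has a single nondegenerate zero, so its winding number on $\partial Q'$ is $\pm1$. Choose $\sigma$ so that the source disc, which lies in the bottom face of $Q'$, cancels this winding number. Then $A_x$ extends over $Q'$ with no zero. Up to translation, the extension does not depend on $k$.

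*Choosing the outcome.* Identify $\Delta$ with the simplex
$$\{f\in\mathbb R^d: f_i\ge-2k\text{ for all }i,\ \textstyle\sum_if_i\le3dk\}.$$
It has diameter $O(k)$ and contains every point within Euclidean distance $2k$ of $Q$. So if $f$ is within distance $k$ of $Q$, every vector $g$ has an outcome with $g\cdot(X-f)\ge k\|g\|$.

On a selected piece, apply this to $g=A_x(f)+B_u(f)$, which is determined by $z$. Outside $Q$ but within distance $k$ of it, apply it to $g=A_x(f)$, since $B_u(f)=0$. Elsewhere in $Q$, apply it to $g=b$. This gains $\Lambda k$, which outweighs the contribution of every $B_u$ when $\Lambda$ is large. Finally, if $f$ is farther than $k$ from $Q$, then (3) has inner product at least $k$ with $P(f)-f$, and some outcome does at least as well as $P(f)$.

In every case one outcome gains $\Omega(k)$ for all the relevant arrays. Now return to the original simplex, which is smaller by a factor $5dk$. Append a zero coordinate to the fields and multiply them by a constant. They have size $O(k)$ and satisfy (2). □

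### 3.3 Choosing the Selection

Let $\Sigma=\{\pm1\}^2$, and let $\mathcal Y=\Sigma^{E\times[q]}$ be the set of extreme arrays, with the uniform measure. The next lemma finds a selection on which no set from a given family can pin down many entries.

**Lemma 3.** *(Selection) For each $\delta>0$ there is $q$, independent of $N$, with the following property. For every family of at most $2^N$ subsets of $\mathcal Y$, there are a set $\mathcal Y^*\subset\mathcal Y$ and a selection $x$ such that:*

1. *Every $\zeta\in\Sigma^E$ equals $y_x$ for some $y\in\mathcal Y^*$.*
2. *Let $Y$ belong to the family, let $y\in Y\cap\mathcal Y^*$, and let $\zeta'\in\Sigma^E$ differ from $y_x$ on at least $\delta N$ edges. Then there is $y'\in Y\cap\mathcal Y^*$ such that $y'_x$ is obtained from $y_x$ by copying $\zeta'$ on a nonempty set of those edges.*

*Proof.* A *slice* is a set $\{y\in Y:y_x=\zeta\}$, for some $Y$, $x$ and $\zeta$. There are at most $(8q)^N$ slices. Starting from $\mathcal Y$, repeatedly delete any slice whose remaining part is nonempty and has measure less than $(32q)^{-N}$. Let $\mathcal Y^*$ be what survives. The deleted measure is less than $4^{-N}$, so property 1 holds for every $x$.

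Call $x$ *bad* for $(Y,\zeta,\zeta')$ if property 2 fails for $Y$, $\zeta'$ and some $y$ with $y_x=\zeta$. There are at most $32^N$ triples. Suppose that every selection is bad for some triple. Then one triple has a bad set of density at least $32^{-N}$.

Let $J$ be the set of edges on which $\zeta$ and $\zeta'$ differ, so that $j=|J|\ge\delta N$. By fixing the selection outside $J$, we obtain a set $D\subset[q]^J$ of bad selections with $|D|\ge32^{-N}q^j$. Regard each as a $j$-element subset of $J\times[q]$. For $Z\subset J\times[q]$, let $\nu(Z)$ count the members of $D$ contained in $Z$.

We first use the planting trick of Achlioptas and Coja-Oghlan [2008]. Put $R=\lceil\sqrt q\rceil$ and define $p$ by $(1-p)^R=1/2$, so that $p\ge1/(2R)$. Let $W$ contain each element of $J\times[q]$ independently with probability $p$. If $x$ is uniform in $D$, then
$$\Pr[x\cup W=Z]=\Pr[W=Z]\,\frac{\nu(Z)}{|D|p^j}.$$
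Hence the event $\nu(x\cup W)\le2^{-N}|D|p^j$ has probability at most $2^{-N}$. Fix an $x\in D$ for which this bound holds over $W$ alone.

Now draw $y$ uniformly subject to $y_x=\zeta$, and let
$$Z=\{(e,a)\in J\times[q]: y_{e,a}\in\{\zeta_e,\zeta'_e\}\}.$$
This set is distributed as the union of $x$ with $R$ independent copies of $W$. Put $K=64^{1/\delta}$. Except with probability $2^{-NR}$,
$$\nu(Z)\ge 64^{-N}(pq)^j\ge(pq/K)^j.$$
In that case, by the inequality of arithmetic and geometric means, the members of $D$ inside $Z$ together use at least $jpq/K$ positions.

Suppose that $y\in Y\cap\mathcal Y^*$. Every $x'\in D$ inside $Z$ is bad, so it must have $y_{x'}=\zeta$. Thus every used position holds $\zeta_e$ rather than $\zeta'_e$. But given $Z$, these choices are independent fair coins outside $x$. It follows that
$$\Pr[y\in Y\cap\mathcal Y^*\mid y_x=\zeta]\le2^{-NR}+2^{-\delta N(pq/K-1)}.$$
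For large $q$, the right side is less than $(32q)^{-N}$. Since $x$ is bad, this slice has a nonempty surviving part. It should have been deleted, which is a contradiction. □

**Lemma 4.** *(Sparse Lower Bound) Suppose that the level sets of $\psi:\mathcal Y\to\mathbb R$ belong to the family in Lemma 3. For every $z\in[-\frac12,\frac12]^{2N}$ there are an affine function $\ell$, depending on at most $4\delta N$ edges, and a random $y\in\mathcal Y^*$ such that*
$$\ell(y'_x)\le\psi(y')\ \text{ for all }y'\in\mathcal Y^*,\qquad \mathbb E\,y_x=z,\qquad \mathbb E\,\psi(y)=\ell(z).$$

*Proof.* Minimize $\mathbb E\,\psi(y)$ over distributions on $\mathcal Y^*$ with $\mathbb E\,y_x=z$. This linear program is feasible by property 1. Duality gives an affine $\ell$ satisfying the three displayed conditions. They imply that $\ell(y_x)=\psi(y)$ throughout the support of $y$.

Suppose that $\ell$ depends on more than $4\delta N$ edges. On each of them choose a coordinate with nonzero coefficient. That coordinate of $y_x$ has mean in $[-\frac12,\frac12]$, so with probability at least $1/4$, flipping it would increase $\ell$. Some $y$ in the support therefore has at least $\delta N$ such flips. Let $\zeta'$ be the result of making them all.

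Property 2 gives $y'\in\mathcal Y^*$ in the same level set as $y$ that makes a nonempty subset of these flips. Then $\ell(y'_x)>\ell(y_x)=\psi(y)=\psi(y')$, a contradiction. □

### 3.4 Completing the Proof of Theorem 1

We begin with part (a). Set $\delta=10^{-4}$. Take $q$ from Lemma 3 and $C$ from Lemma 2, and let $k=\lfloor1/(3mC\epsilon)\rfloor$. Choose $G$ as large as Lemma 2 allows, so that $N=\Theta(\epsilon^{-(m-2)})$. For small $\epsilon$ we have $8\delta N+100\le r$.

Suppose that state $s$ is reachable after $t$ rounds. For a field $g$, let $\Phi_g(t,s)$ be the largest value of $\sum_{i\le t}g(f_i)\cdot(X_i-f_i)$ over histories leading there. If the next forecast is $f$, and outcome $X$ leads to $s'$, then
$$\Phi_g(t+1,s')\ge\Phi_g(t,s)+g(f)\cdot(X-f). \tag{4}$$
For fields of size $Ck$, we have $|\Phi_g|\le2CkT$, and (1) gives $\Phi_g(T,s)\le T$.

Define $\psi_{t,s}(y)=\lfloor\Phi_{B_y}(t,s)\rfloor$. For $t\le T$, these functions have $O(2^MkT^2)$ level sets in all. It suffices to show that they have more than $2^N$. Suppose otherwise, and apply Lemma 3 to obtain $\mathcal Y^*$ and $x$.

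We claim that for each $t\le T$ there are

- a state $s$ reachable after $t$ rounds,
- a set $J$ of at most $4\delta N$ edges, with codewords $z$ on $J$ whose flows are good, and
- an affine $\ell$ depending only on $J$, with $\ell(y_x)\le\psi_{t,s}(y)$ on $\mathcal Y^*$,

such that
$$\ell(z)+\Phi_{A_x}(t,s)\ge3t. \tag{5}$$

At $t=0$, take $J$ empty and $\ell=0$.

For the inductive step, let $f$ be the next forecast and let $v$ be its vertex from Lemma 2. By Lemma 1, extend $z$ to the edges at $v$ while keeping the flows good. They then satisfy $v$. Set $z=0$ on all unassigned edges. Let $X$ be the outcome from Lemma 2 and let $s'$ be the resulting state.

Apply Lemma 4 to $\psi_{t+1,s'}$ at $z$, obtaining $\ell'$ and a random $y$. The array $u=\mathbb E\,y$ has $u_x=z$. By (4) and the linearity of $B$,
$$\begin{aligned}\ell'(z)=\mathbb E\,\psi_{t+1,s'}(y)&\ge\mathbb E\,\psi_{t,s}(y)+B_u(f)\cdot(X-f)-1\\&\ge\ell(z)+B_u(f)\cdot(X-f)-1.\end{aligned}$$
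Adding (4) for $A_x$, and using (2) and (5), we get
$$\ell'(z)+\Phi_{A_x}(t+1,s')\ge3(t+1).$$

Let $J'$ be the set of edges on which $\ell'$ depends. Lemma 1 extends the good partial flow to $J'$, since at most $8\delta N+100$ edges are involved. On each newly assigned edge, $z$ was zero, and the required flow value has two opposite codewords. One of them does not decrease $\ell'$, and we choose it. Restricting to $J'$ completes the induction.

At time $T$ we have $\ell(y_x)\le T$ on $\mathcal Y^*$. By property 1, $\ell\le T$ on the whole cube $[-1,1]^{2N}$. So (5) gives $3T\le2T$. This contradiction proves (a).

For (b), nature can reach any reachable cycle of states and repeat it forever. So the total error of any test around such a cycle has norm at most $\epsilon$ times its length. Every history decomposes into cycles and a path of fewer than $2^M$ steps. Hence $|\mu_T(w)|\le\epsilon+2^{M+1}/T$. Applying (a) with accuracy $2\epsilon$ and $T=\lceil2^{M+1}/\epsilon\rceil$ gives
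$$3M+O(\log(1/\epsilon))\ge c(2\epsilon)^{-(m-2)}.$$
Part (b) follows after adjusting the constants. □

## 4 A Forecaster That Remembers Only Walls

The algorithm combines the fixed point forecast of Kakade and Foster with divide and conquer search for fixed points (Hirsch et al. [1989], Chen and Deng [2008]). Each grid point runs a lazy version of online gradient ascent (Zinkevich [2003]). Constants in this section depend only on $m$.

Identify a forecast with its first $d$ coordinates when locating it in $[0,1]^d$. Let $n=2^h$, and consider the grid of spacing $1/n$ in this cube. Let $\lambda_v(f)$ be the multilinear interpolation weight of grid point $v$ at $f$.

A *box of depth $i$* is a closed dyadic cube of side $2^{-i}$. For $i<h$ it has $2^d$ children. The *depth of a grid point* is the least $j\ge0$ such that one of its coordinates is a multiple of $2^{-j}$. Thus the boundary grid points of a depth $i$ box are exactly its grid points of depth at most $i$.

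### 4.1 The Algorithm: Forecast Inside the Walls

Put $K_j=n^{(d+3)(h+1-j)}$ for $0\le j\le h+1$. Each grid point $v$ of depth $j$ has a *counter* $c(v)\in[-nK_j,nK_j]^m$ and a *label* $\gamma(v)\in\{-n,\dots,n\}^m$. All start at zero. At any time most are zero and need not be stored.

A forecast $f\in\Delta$ is *balanced* for a labeling if
$$\sum_v\lambda_v(f)\,\gamma(v)\cdot(X-f)\le0\quad\text{for every outcome }X. \tag{6}$$
A box is *promising* if every labeling that agrees with the current one on its boundary has a balanced forecast in the box.

**Lemma 5.** *(Existence) The whole cube is promising. Every promising box of depth less than $h$ has a promising child.*

*Proof.* Map $f$ to the Euclidean projection of $f+\sum_v\lambda_v(f)\gamma(v)$ onto $\Delta$. Brouwer's theorem gives a fixed point, and any fixed point satisfies (6). This proves the first claim.

Whether a forecast in a box is balanced depends only on the labels in that box. Suppose that no child is promising. For each child, choose a labeling with the current boundary labels and no balanced forecast in that child. These labelings agree wherever children meet. Together they show that the parent is not promising. □

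The algorithm maintains a chain of promising boxes $Q_0\supset Q_1\supset\dots\supset Q_h$, where $Q_i$ has depth $i$. All choices are made by a fixed rule. Each round goes as follows.

1. Forecast a balanced point $f\in Q_h$, and observe $X$.
2. At each corner $v$ of $Q_h$, round the entries of $\lambda_v(f)(X-f)$ toward zero to multiples of $1/n$. Add the result to $c(v)$, and clip $c(v)$ to its range.
3. At a point of depth $j$, if an entry of $c(v)$ differs from the corresponding entry of $K_j\gamma(v)$ by more than $K_j$, reset that entry of $\gamma(v)$ to the integer nearest the entry of $c(v)/K_j$.
4. If any label changed, let $j$ be the least depth of a change, and *rebuild at depth $j$*:
   - Set all counters and labels of depth greater than $j$ to zero.
   - At each point of depth $j'\le j$, round the entries of $c(v)$ to multiples of $K_{j+1}$, moving them toward $K_{j'}\gamma(v)$.
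   - For $i=\max(j,1),\dots,h$ in turn, choose $Q_i$ to be a promising child of $Q_{i-1}$.

A rebuild at depth $j$ leaves the boundary labels of shallower boxes unchanged. So Lemma 5 guarantees that the last step is possible.

### 4.2 The Analysis

**Lemma 6.** *(Memory Bound) If $d\ge2$, the state can be stored in $O(n^{d-1}\log n)$ bits.*

*Proof.* Two properties hold between rounds.

First, a point of depth $j\ge1$ outside $Q_{j-1}$ has zero counter and label. Such points are erased whenever $Q_{j-1}$ is chosen again, and only corners of $Q_h$ receive increments.

Second, the counter entries at any point outside $Q_i$ are multiples of $K_{i+1}$. This holds initially and after each rebuild of depth at most $i$. Until the next such rebuild, $Q_i$ is fixed and the point receives no increment.

By the first property, the points with nonzero data in $Q_{i-1}\setminus Q_i$ have depth at most $i$. They lie on the boundaries of the children of $Q_{i-1}$, so there are $O((n2^{-i})^{d-1})$ of them. By the second property, each needs $O(\log(nK_0/K_{i+1}))=O(i\log n)$ bits. Summing over $i$ gives $O(n^{d-1}\log n)$. The chain and the corners of $Q_h$ need $O(\log^2n)$ more bits. □

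**Lemma 7.** *(Error Bound) For every test and every sequence,*
$$|\mu_T(w)|=O\!\left(\frac1n+\frac{n^{d+1}K_0}{T}\right).$$

*Proof.* Extend $w$ to an $O(1)$-Lipschitz function from the cube to $[0,1]$. Fix $\theta\in\{\pm1\}^m$. Writing $j(v)$ for the depth of $v$, define
$$P=\sum_v\frac{\|c(v)-nK_{j(v)}\,w(v)\theta\|^2}{2nK_{j(v)}}.$$
This is nonnegative and starts at $O(n^{d+1}K_0)$.

At the start of a round, each entry of $c(v)/(nK_{j(v)})$ is within $1/n$ of the corresponding entry of $\gamma(v)/n$. Clipping cannot increase $P$. Expanding the squares, we find that step 2 changes $P$ by at most
$$\sum_v\lambda_v(f)\left(\frac{\gamma(v)}n-w(v)\theta\right)\cdot(X-f)+O(1/n).$$
By (6) and the Lipschitz property, this is at most $-w(f)\,\theta\cdot(X-f)+O(1/n)$.

It remains to pay for rebuilds. The partial derivatives of $P$ in the counter entries are bounded by 2. A rebuild at depth $j$ changes $O(n^d)$ entries by at most $nK_{j+1}$ each. So it raises $P$ by $O(n^{d+1}K_{j+1})$.

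After a label entry of depth $j$ is reset, the corresponding entry of $c(v)-K_j\gamma(v)$ has absolute value at most $K_j/2$. Only the increments of step 2 can increase this value, and their total $l_1$ norm is at most 2 per round. Hence there are at most $4T/K_j$ rebuilds at depth $j$. Since $K_j/K_{j+1}=n^{d+3}$, all rebuilds together raise $P$ by $O((h+1)T/n^2)=O(T/n)$.

Summing over rounds gives
$$\theta\cdot\sum_{t=1}^Tw(f_t)(X_t-f_t)\le O(T/n)+O(n^{d+1}K_0).$$
Maximizing over $\theta$ proves the lemma. □

Finally, take $n=\Theta(1/\epsilon)$ to be a sufficiently large power of two. Since $K_0=\exp(O(\log^2n))$, Lemmas 6 and 7 prove Theorem 2.
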